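\documentclass[11pt,leqno]{article}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\HH}{\mathcal H}
\newcommand{\gr}{\operatorname{gra}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\nnn}{{n\in\mathbb N}}
\newcommand{\To}{\rightrightarrows}
\newcommand{\weakly}{\rightharpoonup}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\textsc{A note on Bauschke's theorem on weak limits\\
in the graph of a maximal monotone operator}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
In 2009, H.H.\ Bauschke proved a closedness theorem for maximal monotone
operators that has become a standard tool in the analysis of splitting methods.
Earlier proofs compute the limit of an inner product and use a separate result,
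such as Browder's demiclosedness principle or a lemma of Br\'ezis, to place the
weak limit in the graph. We observe that the separate result is unnecessary: the
inner product computation, made about an arbitrary origin, proves both assertions
at once.
\end{abstract}

\noindent
In what follows, $\HH$ is a real Hilbert space, $\scal{\cdot}{\cdot}$ and
$\|\cdot\|$ are its inner product and norm, and the arrows $\to$ and $\weakly$
stand for strong and weak convergence. We write $P_C$ for the orthogonal
projector onto a closed subspace $C$. An operator $A\colon\HH\To\HH$ with graph
$\gr A$ is \emph{monotone} if $\scal{x-y}{u-v}\geq0$ whenever $(x,u)$ and $(y,v)$
lie in $\gr A$. It is \emph{maximal monotone} if, in addition, no pair can be
added to $\gr A$ without destroying this property; that is, if for all
$(x,u)\in\HH\times\HH$,
\begin{equation}\label{e:max}
(x,u)\in\gr A
\quad\Leftrightarrow\quad
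\scal{x-y}{u-v}\geq0\ \text{ for every }(y,v)\in\gr A.
\end{equation}
This definition is all that we use from monotone operator theory. From
functional analysis we need the following textbook fact.

\begin{lemma}\label{l:sw}
If $a_n\to a$ and $b_n\weakly b$ in $\HH$, then $\scal{a_n}{b_n}\to\scal{a}{b}$.
\end{lemma}
\begin{proof}
Weakly convergent sequences are bounded, by the uniform boundedness principle.
Hence $\scal{a_n}{b_n}=\scal{a_n-a}{b_n}+\scal{a}{b_n}\to0+\scal{a}{b}$.
\end{proof}

\begin{theorem}[Bauschke {\cite[Theorem~2]{Bau09}}]\label{t:main}
Consider a maximal monotone operator $A\colon\HH\To\HH$, a closed linear subspace
$C$ of $\HH$, and points $(x_n,u_n)\in\gr A$ satisfying
\[
x_n\weakly x,\qquad u_n\weakly u,\qquad x_n-P_Cx_n\to0,\qquad P_Cu_n\to0.
\]
Then $x\in C$, $u\in C^\bot$, $(x,u)\in\gr A$, and
$\scal{x_n}{u_n}\to\scal{x}{u}=0$.
\end{theorem}
\begin{proof}
The projectors $P=P_C$ and $Q=\Id-P_C$ are self-adjoint, so $Qx_n\weakly Qx$ and
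$Pu_n\weakly Pu$. The hypotheses therefore say that $Qx_n\to Qx=0$ and
$Pu_n\to Pu=0$; in particular, $x\in C$ and $u\in C^\bot$. For every
$(y,v)\in\HH\times\HH$,
\begin{equation}\label{e:key}
\begin{aligned}
\scal{x_n-y}{u_n-v}
&=\scal{Q(x_n-y)}{u_n-v}+\scal{x_n-y}{P(u_n-v)}\\
&\to\scal{Q(x-y)}{u-v}+\scal{x-y}{P(u-v)}=\scal{x-y}{u-v},
\end{aligned}
\end{equation}
because each summand pairs a strongly convergent sequence with a weakly
convergent one (Lemma~\ref{l:sw}). For $(y,v)=(0,0)$, this reads
$\scal{x_n}{u_n}\to\scal{x}{u}=0$. For $(y,v)\in\gr A$, the left side is
nonnegative, hence so is its limit, and \eqref{e:max} gives $(x,u)\in\gr A$.
\end{proof}

The computation \eqref{e:key} does not use $P^2=P$, so the proof also yields the
following.

\begin{corollary}\label{c:main}
Consider a maximal monotone operator $A\colon\HH\To\HH$, a bounded linear
operator $L\colon\HH\to\HH$, and points $(x_n,u_n)\in\gr A$ satisfying
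\[
x_n\weakly x,\qquad u_n\weakly u,\qquad x_n-Lx_n\to a,\qquad L^*u_n\to b.
\]
Then $x-Lx=a$, $L^*u=b$, $(x,u)\in\gr A$, and $\scal{x_n}{u_n}\to\scal{x}{u}$.
\end{corollary}
\begin{proof}
Put $Q=\Id-L$ and $P=L^*$. These operators have adjoints and thus preserve weak
convergence, so $Qx_n\to Qx=a$ and $Pu_n\to Pu=b$. Since
$\scal{s}{t}=\scal{Qs}{t}+\scal{s}{Pt}$ for all $s,t\in\HH$, \eqref{e:key} holds
as written. Take $(y,v)=(0,0)$, and then $(y,v)\in\gr A$, as before.
\end{proof}

\begin{remark}[earlier proofs]
Theorem~\ref{t:main} was introduced in \cite{Bau09} in order to remove a
hypothesis from the convergence results of Eckstein and Svaiter \cite{EckSvai09}.
The proof there passes to the resolvent of $A$, which is everywhere defined by
Minty's theorem. It builds an auxiliary firmly nonexpansive map from the
resolvent and $P_C$, applies Browder's demiclosedness principle, and finally
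computes $\lim\scal{x_n}{u_n}$.

The simplest earlier proof that we know, and the closest to ours, is that of
\cite[Theorem~2.2]{Bau13}, which is stated for affine subspaces; see also
\cite[Proposition~20.50]{BC}. It locates $x$ and $u$, shows by orthogonal
decomposition that $\scal{x_n}{u_n}\to\scal{x}{u}$, and then invokes
Br\'ezis's lemma \cite[Proposition~2.5]{Brezis}: \emph{if $A$ is maximal
monotone, $\gr A\ni(x_n,u_n)\weakly(x,u)$, and
$\limsup\scal{x_n}{u_n}\leq\scal{x}{u}$, then $(x,u)\in\gr A$ and
$\scal{x_n}{u_n}\to\scal{x}{u}$.} Svaiter \cite[Lemmas~4 and~5]{Svaiter} treats
several operators on a Banach space in the same two stages, using the Fitzpatrick
function for the second.

Each of these proofs thus contains a form of \eqref{e:key} with $(y,v)=(0,0)$,
together with a further result that yields $(x,u)\in\gr A$. Our observation is
that the conditions $Qx_n\to Qx$ and $Pu_n\to Pu$ are invariant under
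translation. Hence \eqref{e:key} takes no more work for general $(y,v)$ than for
$(0,0)$, and the further result can be omitted. Compared with \cite{Bau09}, this
removes all the fixed point theory. Compared with the already short argument of
\cite{Bau13}, the saving is more modest: Br\'ezis's lemma is gone, and with it
the second passage to the limit that its proof requires.

The ingredients themselves are classical. Taking limits in the monotonicity
inequality is Minty's device \cite{Minty}, and it also underlies Br\'ezis's
lemma. Splitting an inner product into two strong--weak pairings is the mechanism
of the div--curl lemma of Murat and Tartar; see \cite{Waurick} for a Hilbert
space account. The same orthogonal splitting is the reason why Spingarn's partial
inverse \cite{Spingarn} preserves monotonicity.
\end{remark}

\begin{remark}[known variants]
Three results in the literature are instances of Corollary~\ref{c:main}. In the
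last two, $A$ is the Cartesian product of the given maximal monotone operators.
\begin{enumerate}
\item[(i)] Let $V$ be a closed linear subspace, $C=c+V$, and $D=d+V^\bot$. Then
$x_n-P_Cx_n=(\Id-P_V)(x_n-c)$ and $u_n-P_Du_n=P_V(u_n-d)$, so $L=P_V$ gives the
affine version \cite[Theorem~2.2]{Bau13}.
\item[(ii)] On $\HH^m$, take $L(s_1,\ldots,s_m)=(s_1,\ldots,s_1)$, for which
$L^*(t_1,\ldots,t_m)=(t_1+\cdots+t_m,0,\ldots,0)$. This gives
\cite[Corollary~3]{Bau09}, the form needed for \cite{EckSvai09}. The resulting
splitting of the inner product is the one used in \cite[Lemma~5]{Svaiter}.
\item[(iii)] Let $M$ be a bounded linear operator from $\HH$ to a real Hilbert
space $\mathcal G$. On $\HH\times\mathcal G$, take $L(s,t)=(s,Ms)$, for which
$L^*(s,t)=(s+M^*t,0)$. This gives \cite[Proposition~2.4]{ACS}, without the
formula for the projector onto the graph of $M$ that is used there.
\end{enumerate}
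\end{remark}

\begin{remark}[the remaining ingredient]
Once $P_C$ is given, our proof of Theorem~\ref{t:main} uses the completeness of
$\HH$ only through the boundedness in Lemma~\ref{l:sw}. Some such input is
unavoidable, since the theorem fails in general inner product spaces. Let $X$ be
the span of the unit vectors $e_0,e_1,\ldots$ of $\ell^2$, and put
$(x_n,u_n)=(ne_n,e_n/n)$ for $n\geq1$. For distinct $m,n\geq1$,
\[
\scal{x_n-x_m}{u_n-u_m}=2
\quad\text{and}\quad
\scal{x_n-e_0}{u_n+e_0}=0.
\]
By Zorn's lemma, these pairs and $(e_0,-e_0)$ lie in the graph of a maximal
monotone operator $A\colon X\To X$. Now $u_n\to0$ and $\scal{x_n}{z}\to0$ for
every $z\in X$. So, with weak convergence tested against the vectors of $X$, the
hypotheses hold for $C=X$ and $(x,u)=(0,0)$. Yet $\scal{x_n}{u_n}=1$ for all
$n\geq1$, and $(0,0)\notin\gr A$ because $\scal{0-e_0}{0+e_0}=-1$.
\end{remark}

\end{document}
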